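# Effective dimension reduction for sparse functional data under nonignorable dropout

Claude

*Autonomous unpublished manuscript*

## Summary

We study sparsely measured curves whose observation is ended by the response, a dropout time that depends on the latent curve through $K$ linear indices and an unknown link. Each subject is scheduled for a fixed number, at least two, of noisy measurements at uniformly distributed times. The inverse regression surface is then visible only on a triangle. We assume the linearity condition, moment bounds, a positive fraction of completers and a coverage condition at each end of the study. The data then identify the population mean curve, and also the central subspace if the covariance operator of the completers is injective. Under additional smoothness conditions we obtain matching minimax upper and lower bounds for both. When $K\ge2$ and two endpoint Wronskians are bounded away from zero, the rate for the central subspace is $n^{-b/(2a+2b+2K-1)}$, where $a$ and $b$ describe the regularity of the covariance operator and of the index functions. Thus the structural dimension enters the exponent, even for Gaussian curves. For $K\ge2$, the time average of the mean curve cannot be estimated uniformly at the root-$n$ rate.

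*Some key words*: Cumulative slicing; Informative dropout; Inverse regression; Minimax rate; Shared-parameter model; Sparse functional data.

## 1. Introduction

Longitudinal studies often relate an event time $Y>0$ to a marker trajectory $X(t)$, $t\in[0,1]$, of which only a few noisy values are recorded. A description that avoids specifying the hazard is the index model

$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle;\epsilon).\tag{1}$$

Here $g$ is unknown, $\epsilon$ is independent of $X$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$. Effective dimension reduction (Li, 1991) seeks the central subspace $S=\mathrm{span}(\beta_1,\ldots,\beta_K)$ without estimating $g$.

In this article the event also ends the measurements, so that $X(t)$ can be sampled only for $t<Y$. The dropout is nonignorable: a subject's indices involve the part of the curve that is never seen, and pooled smoothers of the mean and covariance are in general inconsistent. We ask whether $S$ and the population mean $\mu=E(X)$ can still be recovered without a model for $g$, and at what rates.

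Functional inverse regression originates with Ferré & Yao (2003), and Chen et al. (2023) proved its minimax optimality for completely observed curves. Jiang et al. (2014) treated sparse designs, as did Yao et al. (2015), who adapted the cumulative slicing of Zhu et al. (2010). Yan & Yao (2026) found minimax prediction rates for the discretely observed functional linear model. In these papers the response does not end the observation of the predictor. The same is true of inverse regression with a censored response (Li et al., 1999).

Dropout driven by a latent trajectory is usually handled by shared-parameter models, which specify the form of the dropout mechanism (Wu & Carroll, 1988; Wulfsohn & Tsiatis, 1997; Yao, 2007). Hogan et al. (2004) left the dependence on the dropout time unspecified, but used known regression functions of time. Aue et al. (2026) obtained nearly minimax rates for Gauss–Markov curves when dropout is triggered by an observed value.

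The closest identification arguments come from other fields. Callaway & Tsyawo (2023) used groups defined by treatment timing to identify factor models for panel data, and Lei & Ross (2023) allowed general missingness patterns. Their asymptotic theory has finitely many periods and groups, and a group must be observed for enough periods to be covered. Uniqueness of low-rank extensions from a triangle was studied in operator theory by Kaashoek & Woerdeman (1988). Our main contribution is the minimax theory in continuous time, where subjects may leave arbitrarily early and the information degenerates at both ends of the study.

We start from a feature of the method of Yao et al. (2015): the complement $\{Y>y\}$ of a cumulative slice is a risk set, on which the curve can be sampled up to time $y$. Model (1) and the linearity condition give the centred inverse regression surface rank at most $K$, so risk sets can be combined to recover its missing half. The end of the study governs the rate for $S$, and the beginning contributes a further term to the rate for $\mu$.

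## 2. Methodology

### 2·1. *Identification from the risk sets*

Let $X$ be a measurable process with mean $\mu$ and covariance operator $\Sigma$. Put $Z=(\langle\beta_k,X-\mu\rangle)_{k\le K}$, and choose the basis of $S$ so that $\mathrm{var}(Z)=I_K$. Write $\beta=(\beta_1,\ldots,\beta_K)^{\rm T}$ and $\gamma=\Sigma\beta$, with operators acting componentwise. Subjects with $Y>1$ are called completers. A subscript $+$ denotes conditioning on $Y>1$, as in $E_+$, $\mu_+$ and $\Sigma_+$.

The pairs $(X_i,Y_i)$ $(i=1,\ldots,n)$ are independent copies of $(X,Y)$. For a fixed $N\ge2$, subject $i$ has scheduled times $T_{i1},\ldots,T_{iN}$, uniform on $[0,1]$, and potential measurements $U_{ij}=X_i(T_{ij})+\varepsilon_{ij}$. The errors are distributed as a centred variable $\varepsilon$. All times and errors are independent of one another and of the $(X_i,Y_i)$. We observe $\min(Y_i,1)$, the indicator $1(Y_i>1)$, and those $(T_{ij},U_{ij})$ with $T_{ij}<Y_i$. Fix a constant $C_0\ge4$.

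*Assumption* 1. The linearity condition holds: $E\{X(t)\mid Z\}=\mu(t)+\gamma(t)^{\rm T}Z$.

*Assumption* 2. We have $\mathrm{pr}(Y>1)\ge1/C_0$, and $Y$ has a density $f$ on $(0,1]$. For all $t,y\in(0,1]$, the quantities $f(y)[1+E\{X^2(t)\mid Y=y\}]$, $E_+\{X^4(t)\}$ and $E(\varepsilon^4)$ are at most $C_0$.

Assumption 1 holds for Gaussian and elliptically contoured processes. Since $Y$ and $X$ are independent given $Z$, it implies

$$M(t,y):=f(y)[E\{X(t)\mid Y=y\}-\mu_+(t)]=\gamma(t)^{\rm T}q(y),\tag{2}$$

where $q(y)=f(y)\{E(Z\mid Y=y)-E_+(Z)\}$. The centred cumulative slice $E[\{X(t)-\mu_+(t)\}1(Y>y)]$ equals $\int_y^1M(t,v)\,dv$. The data reveal $M$ on the triangle $t<y$.

Two identities connect $M$ with our targets:

$$\mu=\mu_++\int_0^1M(\cdot,y)\,dy,\qquad \Sigma_+\beta=\mathrm{var}_+(Z)\,\gamma.\tag{3}$$

The first is the law of total expectation. For the second, $(\Sigma_+\beta)(t)=\mathrm{cov}_+\{Z,X(t)\}$, and $X(t)$ may be replaced by $E\{X(t)\mid Z,Y\}=\mu(t)+\gamma(t)^{\rm T}Z$. If $\Sigma_+$ is injective, it therefore maps $S$ onto $\mathrm{span}(\gamma_1,\ldots,\gamma_K)$. The covariance of the completers is distorted by selection, but it can be used without correction to find $S$.

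*Assumption* 3. For every $u\in(0,1)$, the components of $\gamma$ are linearly independent on $(0,u)$, and those of $q$ are linearly independent on $(1-u,1)$.

This is a version of the coverage condition of inverse regression, localized at the two endpoints. Functions that agree almost everywhere are identified.

**THEOREM 1.** *Let model* (1) *satisfy Assumptions* 1–3. *Consider any other model of the form* (1), *with at most $K$ indices and satisfying Assumptions* 1 *and* 2, *that gives the observed data the same distribution. It has exactly $K$ indices, the same surface $M$ on the whole unit square, and the same mean $\mu$. If $\Sigma_+$ is injective, it has the same $S$. If $X$ is Gaussian in both models, it has the same $\Sigma$.*

Ordinary coverage would not be enough.

**PROPOSITION 1.** *Suppose that either half of Assumption* 3 *is weakened to linear independence on $(0,1)$. Then, for every $K$, the mean need not be identified, even when $X$ is Gaussian and $\Sigma_+$ is injective. If the half concerning $q$ is weakened, the same is true of $S$.*

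### 2·2. *Cumulative slicing under dropout*

For functions $\phi$ and $\psi$ on $[0,1]$, possibly vector-valued and extended by zero, let

$$M(\phi,\psi)=\iint\phi(t)M(t,y)\psi(y)^{\rm T}\,dt\,dy.$$

Call the pair admissible if, for some $u$, the function $\phi$ is supported in $[0,u]$ and $\psi$ in $[u,1]$. Put $\hat X_i(\phi)=N^{-1}\sum_j\phi(T_{ij})U_{ij}$, and let $\hat\mu_+(\phi)$ be its average over the $n_+$ completers. For an admissible pair,

$$\hat M(\phi,\psi)=\frac1n\sum_{i=1}^n\{\hat X_i(\phi)-\hat\mu_+(\phi)\}\psi(Y_i)^{\rm T}$$

involves only observed measurements.

Fix an integer $d$ and a small $u_0\le1/C_0$. With $p(v)=(1,v,\ldots,v^{d-1})^{\rm T}1(0\le v\le1)$, define

$$\phi_u(t)=u^{-1/2}p(t/u),\qquad\psi_u(y)=\phi_u(1-y).$$

Let $\hat K$ be the number of singular values of $\hat M(\phi_{u_0},\psi_{u_0})$ that exceed $n^{-1/4}$. Collect the corresponding left and right singular vectors in $\Theta_1$ and $\Theta_2$, and set $\phi^*=\Theta_1^{\rm T}\phi_{u_0}$ and $\psi^*=\Theta_2^{\rm T}\psi_{u_0}$. If $n_+=0$ or $\hat K=0$, the estimators below may be defined arbitrarily.

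We first estimate the basis $\eta$ of $\mathrm{span}(\gamma_1,\ldots,\gamma_K)$ normalized by $\langle\phi^*,\eta^{\rm T}\rangle=I_K$. By (2), any scalar function $e$ satisfies

$$M(e,\psi_u)=\langle e,\eta^{\rm T}\rangle M(\phi^*,\psi_u).\tag{4}$$

Divide $[0,1]$ into the intervals $I_j=(1-j/J,\,1-(j-1)/J]$ $(j=1,\ldots,J)$, numbered from the right. Let $e_{j1},\ldots,e_{jd}$ be orthonormal polynomials of degree less than $d$ on $I_j$, equal to zero elsewhere. For $j\ge2$ put $e^*_{jk}=e_{jk}$. Let the $e^*_{1k}$ be polynomials of degree less than $d$ on the left half of $I_1$, equal to zero elsewhere, with $\langle e^*_{1k},e_{1l}\rangle=1(k=l)$. Then $(e^*_{jk},\psi_{v_j})$ is admissible for $v_j=\min\{u_0,j/(2J)\}$. Solving (4) gives

$$\hat\eta^{\rm T}=\sum_{j,k}e_{jk}\,\hat M(e^*_{jk},\psi_{v_j})\,\hat M(\phi^*,\psi_{v_j})^\dagger,$$

where $\dagger$ denotes the Moore–Penrose inverse. The weights placed on the slices thus vary with $t$.

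We estimate $\Sigma_+$ from off-diagonal products, as in Yao et al. (2005). For $e,e'$ in the span of the $e_{jk}$, let

$$\langle e,\hat\Sigma_+e'\rangle=\frac1{n_+}\sum_{i:Y_i>1}\frac{\sum_{j\ne l}e(T_{ij})e'(T_{il})U_{ij}U_{il}}{N(N-1)}-\hat\mu_+(e)\hat\mu_+(e'),\tag{5}$$

and let $\hat\Sigma_+$ vanish on the orthogonal complement. Form $\hat\Sigma_+^-$ by inverting the eigenvalues whose modulus is at least a threshold $\tau$, and replacing the others by zero. Our estimator of the central subspace is

$$\hat S=\mathrm{span}(\hat\Sigma_+^-\hat\eta_1,\ldots,\hat\Sigma_+^-\hat\eta_{\hat K}).$$

For the mean, (3) gives $\mu=\mu_++\eta^{\rm T}\theta$ with $\theta=M(\phi^*,1)$. This pair is not admissible, so we divide the dropout times into dyadic slices. Let $u_l=2^{-l}u_0$ $(l=0,\ldots,L)$, with $L\ge1$. Let $\kappa$ be the polynomial of degree less than $d$ satisfying $\int_1^2\kappa(v)v^k\,dv=\int_0^1v^k\,dv$ for $0\le k<d$. Define

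$$\chi_0=1_{(u_0,1]},\qquad\chi_l=1_{(u_l,2u_l]}\quad(0<l<L),\qquad\chi_L(y)=\{1+\kappa(y/u_L)\}1_{(u_L,2u_L]}(y).$$

The term in $\kappa$ extrapolates to the subjects who leave before $u_L$. Set

$$\hat\theta=\hat M(\phi^*,\psi^*)\sum_{l=0}^L\hat M(\phi_{u_l},\psi^*)^\dagger\hat M(\phi_{u_l},\chi_l),\qquad\hat\mu=\sum_{j,k}\hat\mu_+(e^*_{jk})e_{jk}+\hat\eta^{\rm T}\hat\theta.$$

## 3. Asymptotic properties

Rates require a quantitative form of Assumption 3. Say that an $\mathbb R^K$-valued function $h$ has order $m$ at an endpoint $t_0$ if two conditions hold. Its derivatives of orders $0,\ldots,m+1$ exist and are bounded by $C_0$ within distance $1/C_0$ of $t_0$; and the matrix $\{h(t_0),h'(t_0),\ldots,h^{(m)}(t_0)\}$ has $K$th singular value at least $1/C_0$.

*Assumption* 4. The function $\gamma$ has order $m_0$ at $0$, and $q$ has order $m_1$ at $1$.

Necessarily $m_0,m_1\ge K-1$. We call $m_0=m_1=K-1$ the regular case; the singular value conditions then keep two Wronskians away from zero.

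For example, take the joint model with standard normal random effects $Z$, loadings $\gamma(t)=(1,t,\ldots,t^{K-1})^{\rm T}$ and hazard $\exp\{\alpha\gamma(y)^{\rm T}Z\}$. Expansion in $\alpha$ gives

$$q(y)=\alpha e^{-y}\Big\{\gamma(y)+\int_y^1\gamma(v)\,dv\Big\}+O(\alpha^2),$$

and likewise for derivatives in $y$. For $x\ne0$, the function $x^{\rm T}\{\gamma(y)+\int_y^1\gamma\}$ vanishes at $y=1$ to the same order as the polynomial $x^{\rm T}\gamma$, which is at most $K-1$. Hence this model is regular, with a suitable $C_0$, for each small $\alpha\ne0$.

Write $\|\cdot\|_{(s)}$ for the $L^2$ Sobolev norm of order $s$ on $[0,1]$. The two targets need separate smoothness conditions.

*Assumption* 5. The operator $\Sigma_+$ is injective. For some $a>1$ and $b\ge1/2$, we have $\beta_k=\Sigma_+^{b/a}w_k$ with $\|w_k\|\le C_0$, and $\|\Sigma_+^{1+b/a}w\|_{(a+b)}\le C_0\|w\|$ for all $w$.

*Assumption* 6. For some $r\ge1$, $\|\mu\|_{(r)}\le C_0$. The function $q$ is bounded by $C_0$, and for some integer $\ell\ge0$ its first $\ell$ derivatives are bounded by $C_0$ on $(0,1/C_0)$.

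Suppose that the eigenvalues of $\Sigma_+$ are of exact order $j^{-a}$. The condition on $\beta_k$ then bounds $\sum_jj^{2b}b_{kj}^2$, where the $b_{kj}$ are its coefficients in the eigenbasis. The last condition in Assumption 5 then holds, for instance, for the Fourier basis. The eigenfunctions need not be known, and no spacing of eigenvalues is required.

Let $\mathcal P_S$ be the class of models satisfying Assumptions 1, 2, 4 and 5, and $\mathcal P_\mu$ the class satisfying Assumptions 1, 2, 4 and 6. In each class $K$, $N$ and all constants are fixed. Define

$$J_n(s)=\begin{cases}\lceil n^{1/(2s+2m_1+1)}\rceil,&m_1\ge1,\\ \lceil(n/\log n)^{1/(2s+1)}\rceil,&m_1=0,\end{cases}\qquad\delta_n=n^{-(\ell+1)/(2\ell+2m_0+2)}.$$

Let $\Pi(S)$ denote the orthogonal projector onto $S$. Operators are measured in operator norm.

**THEOREM 2.** *Let $d>\max(m_0,m_1)$, and let $u_0$ be a sufficiently small constant depending only on $d$ and the class. Then $\mathrm{pr}(\hat K=K)\to1$ uniformly over either class.*

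(i) *If $d\ge a+b$, $J=J_n(a+b)$ and $\tau=J^{-a}$, then uniformly over $\mathcal P_S$,*
$$\|\Pi(\hat S)-\Pi(S)\|=O_{\rm p}\{J_n(a+b)^{-b}\}.$$

(ii) *If $d\ge\max(r,\ell)$, $J=J_n(r)$ and $u_L\asymp n^{-1/(2\ell+2m_0+2)}$, then uniformly over $\mathcal P_\mu$,*
$$\|\hat\mu-\mu\|=O_{\rm p}\{J_n(r)^{-r}+\delta_n\}.$$

Both rates are sharp, including the logarithm when $m_1=0$.

**THEOREM 3.** *Fix $K\ge1$, $N\ge2$, integers $m_0,m_1\ge K-1$, and $a,b,r,\ell$ as above, and let $C_0$ be sufficiently large. There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde S}\sup_{\mathcal P_S}\mathrm{pr}\{\|\Pi(\tilde S)-\Pi(S)\|\ge cJ_n(a+b)^{-b}\}\ge1/8,$$
$$\inf_{\tilde\mu}\sup_{\mathcal P_\mu}\mathrm{pr}[\|\tilde\mu-\mu\|\ge c\{J_n(r)^{-r}+\delta_n\}]\ge1/8,$$
*where the infima are over all estimators. The corresponding lower bound for the scalar $\int_0^1\mu(t)\,dt$ over $\mathcal P_\mu$ holds with rate $\delta_n$. All three bounds remain valid when $X$ is Gaussian, the errors are standard normal, and $\mu_+$ and $\Sigma_+$ are known.*

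In the regular case with $K\ge2$, the minimax rates for $S$ and $\mu$ are therefore

$$n^{-b/(2a+2b+2K-1)},\qquad n^{-r/(2r+2K-1)}+n^{-(\ell+1)/(2\ell+2K)}.\tag{6}$$

For sparse functional linear regression without dropout, the exponent found by Yan & Yao (2026) has denominator $2a+2b+1$ in our notation. In (6) the final $1$ becomes $2K-1$, as though time had that dimension. The reason is that the risk set at time $1-u$ contains, besides the completers, a fraction of at most order $u$ of the sample. The index means of these subjects extend only a distance of order $u^{K-1}$ in the $K$th direction. The information about that direction is thus of order $u^{2K-1}$.

Even so, (6) compares well with the bound that Yao et al. (2015, Theorem 3) obtained without dropout. Their smoothness conditions differ from ours. With their coefficient exponent set to $b+1/2$, their bound is at best $n^{-b/(6a+3b+9/2)}$, which is slower than our rate in the regular case whenever $K\le5$.

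The last term in (6) comes from early dropouts, whose indices must be inferred from very short records. The models used to prove its necessity share the same $\gamma$ and $\Sigma$, so knowing the loadings does not remove it. With two indices and bounded $q$, the time-averaged mean cannot be estimated uniformly faster than $n^{-1/4}$. For $K\ge2$, no finite $\ell$ restores the root-$n$ rate. Graham & Powell (2012) found a related irregularity in random-coefficient panels with nearly singular individual designs.

The results have some limits. The tuning parameters depend on the class, and we do not treat adaptation or numerical performance. The lower bounds concern the worst case over links; under further distributional assumptions, higher moments may help for particular links. Finally, (1) excludes dropout caused by the measurement errors. It covers arbitrary dependence on the latent curve when $X$ has finite rank, but not in general.

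## Appendix

### *Auxiliary lemmas*

Constants $C$ and $c$ depend only on the class, $d$ and $u_0$, and all stochastic bounds are uniform over the class. We write $|\cdot|$ for the Euclidean norm and $\sigma_K$ for the $K$th singular value. Assumption 2 and $\mathrm{var}(Z)=I_K$ bound $\|\mu_+\|$, $\|\Sigma\|$, $\|\Sigma_+\|$, $\|\gamma\|$, $E_+|Z|^2$ and $\int|q|$. The lemmas use only Assumptions 1, 2 and 4.

Let $P$ be the orthogonal projector onto the span of the $e_{jk}$, and let $Rw=\sum_{j,k}\langle e^*_{jk},w\rangle e_{jk}$. Then $RP=P$. By scaling, $\|e^*_{jk}\|\le C$ and $\|R\|\le C$. We use the standard bound for piecewise polynomial approximation (Dupont & Scott, 1980),

$$\|(I-P)w\|\le CJ^{-s}\|w\|_{(s)}\qquad(0\le s\le d).\tag{A1}$$

The event $\mathcal E=\{n_+\ge n/(2C_0)\}$ has probability tending to one. Write $E_0(\cdot)=E(\cdot\,1_{\mathcal E})$.

**LEMMA A1.** *For nonrandom bounded scalar functions, with $(\phi,\psi)$ admissible in the second inequality,*
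$$E_0\{\hat\mu_+(\phi)-\langle\phi,\mu_+\rangle\}^2\le C\|\phi\|^2/n,\qquad E_0\{(\hat M-M)(\phi,\psi)\}^2\le C\|\phi\|^2\|\psi\|^2/n.$$
*If $J\le n$ and $\Delta=\hat\Sigma_+-P\Sigma_+P$, then $\|\Delta\|=O_{\rm p}(Jn^{-1/2})$, and $\|\Delta w\|=O_{\rm p}\{(J/n)^{1/2}\}$ for each nonrandom $w$ with $\|w\|\le C$.*

*Proof.* Given $(X_i,Y_i)$, the variable $\hat X_i(\phi)$ has mean $\langle\phi,X_i\rangle$. By Jensen's inequality its second moment is at most $\int\phi^2\{X_i^2+E(\varepsilon^2)\}$. Given the set of completers, their data are independent draws from the law conditional on $Y>1$. This proves the first bound.

Next, with $\bar\psi=n^{-1}\sum_i\psi(Y_i)$,
$$(\hat M-M)(\phi,\psi)=\Big[\frac1n\sum_i\{\hat X_i(\phi)-\langle\phi,\mu_+\rangle\}\psi(Y_i)-M(\phi,\psi)\Big]-\{\hat\mu_+(\phi)-\langle\phi,\mu_+\rangle\}\bar\psi.$$
The bracket is a centred average, with variance at most $C\|\phi\|^2\|\psi\|^2/n$ by Assumption 2. The two factors of the last term are independent given the set of completers, and $E(\bar\psi^2)\le C\|\psi\|^2$. This proves the second bound.

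For a completer, the summand in (5) has mean $E_+(\langle e,X\rangle\langle e',X\rangle)$. The fourth-moment conditions bound its second moment by $C\|e\|^2\|e'\|^2$. Sum the variances over the $(dJ)^2$ pairs of basis functions to bound $\|\Delta\|$, and over the $dJ$ basis functions with $e'=Pw$ to bound $\|\Delta w\|$. By the first bound, the product of means contributes $O_{\rm p}\{(J/n)^{1/2}\}$ in operator norm. □

Put $G_u=\langle\phi_u,\gamma^{\rm T}\rangle$ and $H_u=\langle q,\psi_u^{\rm T}\rangle$, so that $M(\phi_u,\psi_v)=G_uH_v$. Also put $G^*=\Theta_1^{\rm T}G_{u_0}$ and $H^*=H_{u_0}\Theta_2$.

**LEMMA A2.** *If $u_0$ is small enough, then $\sigma_K(G_u)\ge cu^{m_0+1/2}$ and $\sigma_K(H_u)\ge cu^{m_1+1/2}$ for $u\le u_0$. With probability tending to one, $\hat K=K$, and $G^*$, $H^*$ and their inverses have norms at most $C$.*

*Proof.* Let $|x|=1$. By Taylor's theorem, $v\mapsto x^{\rm T}\gamma(uv)$ differs on $[0,1]$ by $O(u^{m_0+1})$ from a polynomial of degree at most $m_0<d$. The coefficient vector of this polynomial has length at least $u^{m_0}/(m_0!\,C_0)$. Now $G_ux=u^{1/2}\int_0^1p(v)\gamma(uv)^{\rm T}x\,dv$, and $\int_0^1pp^{\rm T}$ is nonsingular. Hence $|G_ux|\ge u^{1/2}(cu^{m_0}-Cu^{m_0+1})$, with constants that do not involve $u_0$. The argument for $H_u^{\rm T}$ is the same.

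Thus $G_{u_0}H_{u_0}$ has rank $K$ and $K$th singular value at least $c$. It is estimated with error $O_{\rm p}(n^{-1/2})$. By Weyl's inequality, $\hat K=K$ and $\sigma_K(G^*H^*)\ge c/2$ with probability tending to one. Both factors are then bounded square matrices, so their inverses are bounded. □

In the proofs of the upper bounds we work on the intersection of this event with $\mathcal E$. There $\eta^{\rm T}=\gamma^{\rm T}(G^*)^{-1}$ and $\|\eta\|\le C$. Define
$$V_J=\sum_{j=1}^J(J/j)^{2m_1+1}.$$
This is of order $J^{2m_1+1}$ if $m_1\ge1$, and $J\log J$ if $m_1=0$. Consequently

$$J/n\le V_J/n\asymp J^{-2s}\qquad\text{when }J=J_n(s).\tag{A2}$$

**LEMMA A3.** *If $V_J/n\to0$, then $\|\hat\eta-R\eta\|^2=O_{\rm p}(V_J/n)$.*

*Proof.* Suppose that $z=xB$ for row vectors $x,z$ and a $K\times d$ matrix $B$ with $\sigma_K(B)\ge s>0$. If $\|\hat B-B\|\le s/2$, then $\hat B\hat B^\dagger=I_K$, so

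$$|\hat z\hat B^\dagger-x|=|\{\hat z-z-x(\hat B-B)\}\hat B^\dagger|\le2s^{-1}(|\hat z-z|+|x|\,\|\hat B-B\|).\tag{A3}$$

We apply this to (4), with $x=\langle e^*_{jk},\eta^{\rm T}\rangle$, $B=G^*H_{v_j}$ and $s=cv_j^{m_1+1/2}$. Here $|x|\le C$. Both errors on the right of (A3) are at most $D_j$, where
$$D_j^2=\|(\hat M-M)(\phi_{u_0},\psi_{v_j})\|^2+\sum_k|(\hat M-M)(e^*_{jk},\psi_{v_j})|^2.$$
This expression involves only nonrandom test functions. Since $v_j\ge u_0j/J$, Lemma A1 gives
$$\sum_jv_j^{-2m_1-1}D_j^2=O_{\rm p}(V_J/n)=o_{\rm p}(1).$$
So with probability tending to one, (A3) applies to all $j$ at once. Squaring and summing over $j$ and $k$ proves the lemma. □

### *Proofs of the theorems*

*Proof of Theorem* 1. The observed distribution determines $f$, $\mu_+$ and, because $N\ge2$, $\Sigma_+$. It also determines $M(\phi,\psi)$ for admissible pairs, and hence $M$ on every rectangle $(0,u)\times(u,1)$. Mark the second model by a tilde.

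For $u\le1/2$, Assumption 3 shows that $M$ has rank $K$ on $(0,u)\times(1-u,1)$. Since $M=\tilde\gamma^{\rm T}\tilde q$ there, the second model has $K$ indices and also satisfies Assumption 3. For every $u\in(0,1)$, we therefore have two factorizations of minimal rank on $(0,u)\times(u,1)$. So there is an invertible matrix $D_u$ with $\tilde\gamma=D_u\gamma$ on $(0,u)$ and $q=D_u^{\rm T}\tilde q$ on $(u,1)$.

The components of $\gamma$ are independent on every initial interval, so $D_u$ equals a matrix $D$ that does not depend on $u$. Thus $\tilde\gamma=D\gamma$ on $(0,1)$ and $\tilde M=M$ on the square. The assertions about $\mu$ and $S$ follow from (3).

If $X$ is Gaussian, then $X-\mu-\gamma^{\rm T}Z$ is independent of $(Z,Y)$. Hence, for some matrix $\Xi(y)$,
$$E[\{X(s)-\mu_+(s)\}\{X(t)-\mu_+(t)\}\mid Y=y]-\Sigma_+(s,t)=\gamma(s)^{\rm T}\Xi(y)\gamma(t).$$
For almost every $y$ with $f(y)>0$, the data determine the left side on $(0,y)^2$. Assumption 3 gives $\Xi(y)=D^{\rm T}\tilde\Xi(y)D$, so the left sides of the two models agree on the whole square. Integration against $f$ identifies $\Sigma+(\mu-\mu_+)\otimes(\mu-\mu_+)-\Sigma_+$, and hence $\Sigma$. □

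*Proof of Theorem* 2. Consistency of $\hat K$ is part of Lemma A2.

(i) The treatment of discretization follows ideas of Plato & Vainikko (1990). Write $A=\Sigma_+$, $\hat A=\hat\Sigma_+$ and $\nu=b/a$. Hölder's inequality in the eigenbasis gives

$$\|A^sw\|\le\|A^tw\|^{s/t}\|w\|^{1-s/t}\qquad(0<s\le t).\tag{A4}$$

On taking adjoints, $\|QA^s\|\le\|QA^t\|^{s/t}$ for every orthogonal projector $Q$. Assumption 5 and (A1) give $\|(I-P)A^{1+\nu}\|\le C\tau^{1+\nu}$, and therefore

$$\|(I-P)A^s\|\le C\tau^s\qquad(0\le s\le1+\nu).\tag{A5}$$

We next show that $\zeta=A^{-1}\eta$ is a well-conditioned basis of $S$. For $|x|=1$, the identity $\langle x^{\rm T}\beta,\Sigma x^{\rm T}\beta\rangle=1$ gives $\|x^{\rm T}\beta\|\ge c$. Also $x^{\rm T}\beta=A^\nu w$ with $\|w\|\le C$. By (A4),
$$x^{\rm T}\mathrm{var}_+(Z)x=\|A^{\nu+1/2}w\|^2\ge c.$$
By (3), $\zeta^{\rm T}=\beta^{\rm T}\mathrm{var}_+(Z)^{-1}(G^*)^{-1}$. Thus $\zeta$ is obtained from $\beta$ by a bounded matrix with bounded inverse, and its Gram matrix has eigenvalues in $[c,C]$. It suffices to prove $\|\hat A^-\hat\eta_k-\zeta_k\|=O_{\rm p}(\tau^\nu)$ for each $k$.

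Let $Q$ be the spectral projector of $\hat A$ for eigenvalues of modulus less than $\tau$, including zero. Since $\eta_k=A\zeta_k$ and $RP=P$,
$$\hat A^-\hat\eta_k-\zeta_k=\hat A^-(\hat\eta_k-\hat A\zeta_k)-Q\zeta_k,$$
$$\hat\eta_k-\hat A\zeta_k=(\hat\eta_k-R\eta_k)+R(I-P)\eta_k+PA(I-P)\zeta_k-\Delta\zeta_k.$$
We have $\zeta_k=A^\nu w$ with $\|w\|\le C$, and each term on the right of the second line is $O_{\rm p}(\tau^{1+\nu})$. For the first, use Lemma A3 and (A2). For the second and third, use (A5) and $(I-P)^2=I-P$. For the fourth, apply Lemma A1 to the nonrandom functions $\beta_1,\ldots,\beta_K$ and use (A2). Since $\|\hat A^-\|\le\tau^{-1}$, it remains to show that $\|QA^\nu\|=O_{\rm p}(\tau^\nu)$.

Because $\min(a,b)\ge1/2$, Lemma A1 and (A2) give
$$\|\Delta\|=O_{\rm p}(J^{1/2-a-b})=O_{\rm p}(\tau^{\max(1,\nu)}).$$
Hence $\|QA\|\le\tau+\|\Delta\|+\|A-PAP\|=O_{\rm p}(\tau)$, and so $\|QA^s\|=O_{\rm p}(\tau^s)$ for $0\le s\le1$. For $1<s\le\nu$, write
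$$A^s=(I-P)A^s+PA(I-P)A^{s-1}+(\hat A-\Delta)A^{s-1}.$$
As $Q\hat A=Q\hat AQ$, this yields
$$\|QA^s\|\le C\tau^s+\tau\|QA^{s-1}\|+C\|\Delta\|.$$
Finitely many iterations give $\|QA^\nu\|=O_{\rm p}(\tau^\nu)$. Since $\tau^\nu=J^{-b}$, part (i) follows.

(ii) Let $x_l=(H^*)^{-1}\langle q,\chi_l\rangle$, and let $\hat x_l$ be the $l$th term of the sum in $\hat\theta$. Then
$$M(\phi_{u_l},\chi_l)=M(\phi_{u_l},\psi^*)x_l,\qquad\sigma_K\{M(\phi_{u_l},\psi^*)\}\ge cu_l^{m_0+1/2}.$$
Moreover $|x_l|\le Cu_l$ and $\|\chi_l\|^2\le Cu_l$. By Lemma A1,
$$\sum_lu_l^{-2m_0-1}\|(\hat M-M)(\phi_{u_l},\psi_{u_0})\|^2=O_{\rm p}(n^{-1}u_L^{-2m_0-1})=o_{\rm p}(1).$$
The transpose of (A3) thus applies to all $l$ with probability tending to one. A further use of Lemma A1 gives
$$\sum_l|\hat x_l-x_l|=O_{\rm p}\Big(n^{-1/2}\sum_lu_l^{-m_0}\Big)=O_{\rm p}(\delta_n+n^{-1/2}\log n).$$

Since $M(\phi^*,\psi^*)=G^*H^*$ and $\theta=G^*\int q$, the bias is
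$$M(\phi^*,\psi^*)\sum_lx_l-\theta=u_LG^*\Big\{\int_1^2\kappa(v)q(u_Lv)\,dv-\int_0^1q(u_Lv)\,dv\Big\}.$$
The expression in braces vanishes when $q$ is a polynomial of degree less than $d$. Taylor's theorem, or boundedness if $\ell=0$, therefore bounds the bias by $Cu_L^{\ell+1}=O(\delta_n)$. The error in $\hat M(\phi^*,\psi^*)$ is $O_{\rm p}(n^{-1/2})$, and $\sum_l|x_l|\le C$. Hence $|\hat\theta-\theta|=O_{\rm p}(\delta_n+n^{-1/2}\log n)$.

Finally, $R\mu=R\mu_++(R\eta)^{\rm T}\theta$, so Lemmas A1 and A3 give
$$\|\hat\mu-R\mu\|=O_{\rm p}\{(V_J/n)^{1/2}+\delta_n+n^{-1/2}\log n\}.$$
Also $\|\mu-R\mu\|=\|(I-R)(I-P)\mu\|\le CJ^{-r}$ by (A1). The result follows from (A2) and $n^{-1/2}\log n=o(J^{-r})$. □

*Proof of Theorem* 3. We construct a Gaussian family, and then use the hypercube and two-point methods (Tsybakov, 2009, Ch. 2). The errors are standard normal throughout.

(a) *A Gaussian family.* Let $\iota$ be the $K$th coordinate vector, let $\pi(z;x,v)$ be the $N(x,vI_K)$ density, and put
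$$\rho(y)=\{1,1-y,\ldots,(1-y)^{K-2},(1-y)^{m_1}\}^{\rm T}.$$
When $K=1$, only the last entry of such vectors is present.

We specify the joint law of $Y$ and a latent vector $F$. Completers have $Y=2$, and on this event $F$ has subdensity $c_1\pi(z;\iota,1/2)$. For $1/2<y\le1$, the joint density is $c_1\pi\{z;\iota+\rho(y),1/2\}$. Let $\lambda(z)$ be the resulting subdensity of $F$ on $\{Y>1/2\}$. Comparison of Gaussian tails allows us to fix $c_1>0$ so that

$$\lambda(z)\le\tfrac12\pi(z;\vartheta\iota,1)\qquad(z\in\mathbb R^K,\ |\vartheta|\le1).\tag{A6}$$

For $0<y\le1/2$, take the joint density $2\{\pi(z;0,1)-\lambda(z)\}$. Then $F\sim N(0,I_K)$.

Let $\Gamma$ have the Fourier eigenbasis and eigenvalues $j^{-a}$; for the bounds over $\mathcal P_\mu$, take $a=2$. The norm $\|w\|_{\Gamma,s}=\|\Gamma^{-s/a}w\|$ is equivalent to the periodic Sobolev norm of order $s$. Choose a smooth periodic vector function $h$ with $\int h_K\ne0$ and
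$$h(t)=c_2(1,t,\ldots,t^{K-2},t^{m_0})^{\rm T}\qquad(0\le t\le1/4).$$
Scale it so that $\Omega=\langle\Gamma^{-1}h,h^{\rm T}\rangle\le I_K/2$. We shall perturb $h$ on $(1/2,1)$ while keeping $\Omega\le I_K$. Its fixed values on $[0,1/4]$ ensure that $\Omega\ge cI_K$.

Let $W$ be a centred Gaussian process, independent of $(F,Y)$, with covariance $\Gamma-\frac12\sum_kh_k\otimes h_k\ge\Gamma/2$. Set
$$X=h^{\rm T}(F-\iota)+W.$$
Then $X$ is Gaussian with covariance $\Sigma=\Gamma+\frac12\sum_kh_k\otimes h_k$, and

$$X\mid Y>1\ \sim N(0,\Gamma),\qquad X\mid Y=y\ \sim N\{h^{\rm T}\rho(y),\Gamma\}\quad(1/2<y\le1).\tag{A7}$$

To verify (1), put $F^\circ=(I_K+\Omega/2)^{-1}\langle\Gamma^{-1}h,X-\mu\rangle$. Since $\Sigma\Gamma^{-1}h=(I_K+\Omega/2)h$, we have $\mathrm{cov}\{F^\circ,X(t)\}=h(t)=\mathrm{cov}\{F,X(t)\}$. So $F-F^\circ$ is independent of $X$. As $Y$ can be generated from $F$ and an independent uniform variable, (1) holds with
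$$S=\mathrm{span}(\Gamma^{-1}h_1,\ldots,\Gamma^{-1}h_K).$$

Let $D$ be the positive square root of $\mathrm{var}(F^\circ)=(I_K+\Omega/2)^{-1}\Omega$. Both $D$ and $D^{-1}$ are bounded, and
$$Z=D^{-1}F^\circ,\qquad\gamma=D^{-1}h,\qquad q(y)=Df(y)\{E(F\mid Y=y)-\iota\}.$$
In particular, $q=c_1D\rho$ on $(1/2,1]$, and $q$ is constant on $(0,1/2]$. Assumptions 1, 2 and 4 therefore hold for large $C_0$. Since $\Sigma_+=\Gamma$, Assumption 5 holds if the norms $\|h_k\|_{\Gamma,a+b}$ are bounded. Since $\mu=-h_K$, Assumption 6 holds if $\|h_K\|_{\Gamma,r}$ is bounded.

(b) *The end of the study.* Let $s=a+b$ for the subspace and $s=r$ for the mean, and put $J=J_n(s)$. Fix a smooth $\omega$, compactly supported in $(0,1)$, with $\|\omega\|=1$. The function $\omega_j(t)=J^{1/2}\omega\{J(1-t)-j+1\}$ is supported in $I_j$. For $w=\sum_jx_j\omega_j$,

$$\|w\|_{\Gamma,s}\le CJ^s|x|,\qquad\|\Gamma^{-1}w\|\ge cJ^a|x|.\tag{A8}$$

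The first inequality follows from disjointness of the supports for integer orders, and then by interpolation. The second follows from $cJ|x|\le\|w\|_{\Gamma,1}\le\|w\|^{1-1/a}\|w\|_{\Gamma,a}^{1/a}$.

For a sign vector $\xi$, replace $h_K$ by
$$h_K^\xi=h_K+\sum_{j\le J/2}\xi_j\alpha_j\omega_j,\qquad\alpha_j^2=\frac{c_3}{n}\Big(\frac Jj\Big)^{2m_1+1}.$$
By (A2), $\sum_j\alpha_j^2\asymp c_3J^{-2s}$. By (A8), all these models have $\Omega\le I_K$ and belong to the relevant class if $c_3$ is small.

Let $w=h_K^\xi-h_K^{\xi'}$. The two means are at distance $\|w\|$. For the subspaces, take $s=a+b$. The distance $\varrho$ from $\Gamma^{-1}h_K^\xi$ to $S^{\xi'}$ equals $\|\Gamma^{-1}(w-x^{\rm T}h^{\xi'})\|$ for some $x\in\mathbb R^K$. Since $\|\Gamma\|=1$ and $w$ vanishes on $[0,1/4]$, restriction to that interval gives $|x|\le C\varrho$. Therefore

$$\|\Gamma^{-1}w\|\le C\varrho\le C\|\Pi(S^\xi)-\Pi(S^{\xi'})\|.\tag{A9}$$

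By (A8), the subspaces are at distance at least $cJ^a\|w\|$.

Now suppose that $\xi$ and $\xi'$ differ only in coordinate $j$. The law of $Y$ and the scheduled times is the same in both models. So is the law of the measurements of completers, by (A7), and of subjects with $Y\le1/2$, because $h$ is unchanged on $[0,1/2]$.

Given $Y=y\in(1/2,1]$ and the times, the recorded measurements are Gaussian with a common covariance matrix that dominates the identity. Their means at a time $t<y$ differ by $\pm2\alpha_j\omega_j(t)(1-y)^{m_1}$. The Kullback–Leibler divergence between the two samples is thus at most
$$2nN\alpha_j^2\iint_{t<y\le1}\omega_j^2(t)(1-y)^{2m_1}\,dy\,dt\le2nN\alpha_j^2(j/J)^{2m_1+1}=2Nc_3.$$
For small $c_3$, Pinsker's inequality bounds the total variation distance by $1/2$.

Give $\xi$ the uniform prior. For any estimator, let $\hat\xi$ index the nearest target in the family. Each coordinate of $\hat\xi$ is wrong with probability at least $1/4$. The variable
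$$\sum_j\alpha_j^21(\hat\xi_j\ne\xi_j)\Big/\sum_j\alpha_j^2$$
therefore lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. The estimation error is at least half the distance between the targets indexed by $\xi$ and $\hat\xi$. This gives the lower bounds $cJ^{a-s}=cJ^{-b}$ for $S$ and $cJ^{-r}$ for $\mu$.

(c) *The beginning of the study.* Keep the unperturbed $h$ and the law on $\{Y>1/2\}$. For $u\le1/4$, put $\vartheta=u^{\ell+1}$ and
$$\pi_1=\pi(\cdot\,;\vartheta\iota,1),\qquad\pi_2=\pi(\cdot\,;-\vartheta\iota,1),\qquad k_u(y)=u^{-1}\omega^2(y/u).$$
In model $i=1,2$, replace the joint density of $(F,Y)$ on $0<y\le1/2$ by
$$2\{\min(\pi_1,\pi_2)-\lambda\}(z)+k_u(y)\{\pi_i-\min(\pi_1,\pi_2)\}(z).$$
This is nonnegative by (A6), and $F$ has density $\pi_i$. So $X$ remains Gaussian, and the formulae in (a) for $\Sigma$, $S$, $\gamma$ and $q$ still apply.

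On $(0,1/2]$, the function $q$ is now a constant plus $k_u$ times a vector of length $O(\vartheta)$, because $\int(1+|z|^2)|\pi_1-\pi_2|\le C\vartheta$. The derivatives of $\vartheta k_u$ of orders $0,\ldots,\ell$ are bounded. These facts verify Assumptions 2 and 6, so both models lie in $\mathcal P_\mu$. Their means differ by $2\vartheta h_K$.

The observed laws agree except on $\{Y<u\}$. Fix $y<u$ and the scheduled times, and let $p_i$ be the joint density of $Y=y$ and the recorded measurements in model $i$. Let $\Phi_i$ be the density of the measurements at the same times when $F\sim\pi_i$, without conditioning on $Y$. The $\Phi_i$ are Gaussian with a common covariance matrix dominating the identity. Their means differ by $\{2\vartheta h_K(T_j)\}_{T_j<y}$. By construction and (A6),
$$p_1-p_2=k_u(y)(\Phi_1-\Phi_2),\qquad p_1+p_2\ge\min\{1,k_u(y)\}(\Phi_1+\Phi_2).$$
Integrating over the measurements gives
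$$\int(p_1^{1/2}-p_2^{1/2})^2\le\int\frac{(p_1-p_2)^2}{p_1+p_2}\le\frac C{u^2}\int(\Phi_1^{1/2}-\Phi_2^{1/2})^2\le\frac{C\vartheta^2}{u^2}\sum_{T_j<y}h_K^2(T_j).$$

The last sum has expectation at most $Cy^{2m_0+1}$. After integration over $y<u$, the squared Hellinger distance for one subject is at most $C\vartheta^2u^{2m_0}=Cu^{2\ell+2m_0+2}$. Take $u=c_4n^{-1/(2\ell+2m_0+2)}$ with $c_4$ small. The two samples are then within total variation distance $1/2$.

Any estimator of $\mu$, or of $\int\mu$, therefore has error at least $c\vartheta\asymp\delta_n$ with probability at least $1/4$ under one of the models. Taking the larger of the bounds in (b) and (c) completes the proof. □

*Proof of Proposition* 1. In construction (a), replace the last component of $\rho$ by $\max(3/4-y,0)$. The components of $q$ remain independent on $(0,1)$, and the condition on $\gamma$ is unaffected. Add to $h_K$ a small nonzero smooth function supported in $(3/4,1)$. By (A7) and the argument in (b), the observed distribution does not change. But $\mu$ changes, and so does $S$, by (A9).

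For the other half, use construction (c) with $u=1/4$ and a nonzero $h_K$ that vanishes on $[0,1/4]$. The components of $\gamma$ remain independent on $(0,1)$, and the condition on $q$ is unaffected. Now $\Phi_1=\Phi_2$, so the observed distributions coincide, whereas the means differ by $2\vartheta h_K$. □

## References

AUE, A., HÖRMANN, S. & OFNER, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

CALLAWAY, B. & TSYAWO, E. S. (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.

CHEN, R., TIAN, S., HUANG, D., LIN, Q. & LIU, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

DUPONT, T. & SCOTT, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* **34**, 441–63.

FERRÉ, L. & YAO, A.-F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475–88.

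GRAHAM, B. S. & POWELL, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80**, 2105–52.

HOGAN, J. W., LIN, X. & HERMAN, B. (2004). Mixtures of varying coefficient models for longitudinal data with discrete or continuous nonignorable dropout. *Biometrics* **60**, 854–64.

JIANG, C.-R., YU, W. & WANG, J.-L. (2014). Inverse regression for longitudinal data. *Ann. Statist.* **42**, 563–91.

KAASHOEK, M. A. & WOERDEMAN, H. J. (1988). Unique minimal rank extensions of triangular operators. *J. Math. Anal. Appl.* **131**, 501–16.

LEI, L. & ROSS, B. (2023). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Am. Statist. Assoc.* **86**, 316–27.

LI, K.-C., WANG, J.-L. & CHEN, C.-H. (1999). Dimension reduction for censored regression data. *Ann. Statist.* **27**, 1–23.

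PLATO, R. & VAINIKKO, G. (1990). On the regularization of projection methods for solving ill-posed problems. *Numer. Math.* **57**, 63–79.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

WU, M. C. & CARROLL, R. J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. *Biometrics* **44**, 175–88.

WULFSOHN, M. S. & TSIATIS, A. A. (1997). A joint model for survival and longitudinal data measured with error. *Biometrics* **53**, 330–9.

YAN, S. & YAO, F. (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

YAO, F. (2007). Functional principal component analysis for longitudinal and survival data. *Statist. Sinica* **17**, 965–83.

YAO, F., LEI, E. & WU, Y. (2015). Effective dimension reduction for sparse functional data. *Biometrika* **102**, 421–37.

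YAO, F., MÜLLER, H.-G. & WANG, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Am. Statist. Assoc.* **100**, 577–90.

ZHU, L.-P., ZHU, L.-X. & FENG, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Am. Statist. Assoc.* **105**, 1455–66.
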